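# Sharp Time Discretization of the Kushner-Stratonovich Equation with Lipschitz Coefficients: Error Estimates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:**

For filtering problems with Lipschitz coefficients and a bounded Lipschitz measurement function, Sarkar and Roy stated an error estimate of order $\delta^{1/2}+N^{-1/2}$, where $\delta$ is the step between measurements and $N$ the ensemble size. We show that the first term can be reduced to $\delta\sqrt{\log(1/\delta)}$ without additional smoothness, ellipticity or an initial density. Earlier first-order estimates require a twice differentiable measurement function. The new rate is optimal, logarithm included, among all estimators and all deterministic choices of the sampling instants. It also holds for the whole conditional distribution in the bounded Lipschitz metric. The proof combines a forward-backward martingale estimate for degenerate diffusions with a stability bound for Bayes' formula in a weak norm. A counterexample shows that the stated estimate fails for the gain-based update of Sarkar and Roy. With a likelihood-based update in its place, we obtain a fully discrete filter with error of order $\delta\sqrt{\log(1/\delta)}+N^{-1/2}$.

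**Keywords:** *Kushner-Stratonovich equation; time discretization; Lipschitz measurements; degenerate diffusions; Monte Carlo filters; lower bounds*

## 1. Introduction

The conditional distribution of a diffusion observed in white noise solves the Kushner-Stratonovich (KS) equation. A Monte Carlo (MC) filter approximates this solution using finitely many particles and finitely many samples of the measurement. For weighted particle filters, the error due to the ensemble is well understood [2, 3]. Filters with additive updates avoid weights, but their large-ensemble limit need not be the conditional distribution [4]; quantitative convergence to that limit is studied in [5]. The error due to sampling affects both kinds of filter, and no amount of computation removes it once the data have been recorded.

Sarkar and Roy [1] proposed an additive scheme, the ensemble Kushner-Stratonovich (EnKS) filter. Their Theorem 1 asserts a root mean square error of order $\delta^{1/2}+N^{-1/2}$. Its hypotheses are mild: the system coefficients are Lipschitz, and the measurement function $h$ is bounded and Lipschitz. They allow saturating sensors, piecewise linear restoring forces, and noise that acts on only some of the states.

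Better rates in $\delta$ are known for smoother measurements. Picard [6] proved order one for $h\in C_b^2$. Tanaka [7] extended this to measurable test functions and all $L^p$ norms, again for $h\in C^2$. Higher-order schemes and error expansions appear in [8, 9]. The first-order proofs apply Ito's formula to $h$. Smoothing a Lipschitz $h$ at scale $u$ before using them gives an error of order $u+\delta/u$, which is again $\delta^{1/2}$ at best. For the related problem of approximating $\int h(X_s)\,ds$ by a Riemann sum, the rate $\delta\sqrt{\log(1/\delta)}$ is known for Lipschitz $h$ under ellipticity or heat kernel bounds [10-12]. Such bounds are unavailable in the setting of [1], where the process need not have a density at any time.

This article determines the optimal rate in that setting. It is $\delta\sqrt{\log(1/\delta)}$. Thus the exponent stated in [1] can be doubled, while Picard's bound $O(\delta)$ fails in this class by exactly a factor $\sqrt{\log(1/\delta)}$. The main new step is a quadrature estimate valid for every Lipschitz stochastic differential equation (SDE), however degenerate. It uses the forward-backward martingale idea of Lyons and Zheng [13] (see also [14]). Here the time reversal is performed on an invertible Euler chain, and a Jacobian bound takes the place of density estimates. Randomizing the initial state is a device also used in [12]. The passage to the filter uses Wiener chaos expansions, which are classical in filtering [15].

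The EnKS itself cannot attain this rate, because it does not in general converge to the conditional distribution (Section 6.1). Our fully discrete estimate is therefore proved for a standard weighted filter.

Section 2 gives the model and the assumptions. Section 3 treats the time discretization, Section 4 the MC filter and Section 5 the lower bounds. Two examples follow in Section 6, and Section 7 concludes. **Theorems 1, 2 and 3** are proved in **Appendix I**.

## 2. Statement of the problem

On a probability space $(\Omega,\mathcal F,P)$, consider for $t\in[0,T]$ the system process and measurement models

$$dX_t=b(X_t,t)\,dt+f(X_t,t)\,dB_t, \tag{2.1}$$

$$dY_t=h(X_t,t)\,dt+\sigma_t\,dW_t,\qquad Y_0=0. \tag{2.2}$$

Here $X_t\in\mathbb R^n$ and $Y_t\in\mathbb R^q$. The processes $B$ and $W$ are standard Brownian motions of dimensions $m$ and $q$, and $X_0,B,W$ are independent. We assume the following.

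**(H1)** The functions $b,f$ are Borel, $E|X_0|^2<\infty$, and

$$|b(x,t)-b(y,t)|+|f(x,t)-f(y,t)|\le M_1|x-y|,\qquad |b(x,t)|+|f(x,t)|\le M_2(1+|x|).$$

**(H2)** The function $h$ is bounded and Lipschitz in $(x,t)$. The matrix $\sigma_t$ is deterministic, invertible and Lipschitz in $t$.

The conditions on $b,f,h,X_0$ are those of [1, Theorem 1]. The intensity $\sigma$ is part of the model and stays fixed as the step is refined. Some estimates improve under an optional condition:

**(D)** $X_0$ has a bounded density and a finite third moment.

The quantity to be approximated is $\pi_t(\phi)=E[\phi(X_t)\mid\mathcal F_t^Y]$. The data are the values of $Y$ on an arbitrary partition $0=t_0<\dots<t_M=T$ with $\Delta t_k:=t_k-t_{k-1}\le\delta\le1/2$. Set

$$\varepsilon:=\delta\sqrt{\log(1/\delta)}.$$

We write $\|\cdot\|_p$ for the norm of $L^p(P)$. Constants $C$ may depend on the dimensions, on $T$, on $p$ and on the bounds in the assumptions in force. They never depend on the partition or the ensemble size.

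## 3. Discretization of the KS equation

Let $\tilde P$ be the reference measure under which $\bar Y_t=\int_0^t\sigma_s^{-1}dY_s$ is a Brownian motion independent of $(X_0,B)$. The law of $(X_0,B)$ is unchanged. Let $E^X$ denote integration over the system variables with $Y$ held fixed.

Fix $i$ and let $\mathbb H=L^2([0,t_i];\mathbb R^q)$. For $u\in\mathbb H$, and for functionals $K\in\mathbb H$ and $F\in\mathbb R$ of the system variables, put

$$\mathcal E(u)=\exp\Big(\int_0^{t_i}u_s\cdot d\bar Y_s-\tfrac12\|u\|^2\Big),\qquad \rho_K(F)=E^X[F\,\mathcal E(K)].$$

The Kallianpur-Striebel formula [2] represents the solution of the KS equation as

$$\pi_{t_i}(\phi)=\frac{\rho_H(\phi(X_{t_i}))}{\rho_H(1)},\qquad H_s=\sigma_s^{-1}h(X_s,s). \tag{3.1}$$

Moreover, $dP/d\tilde P=\rho_H(1)$ on $\mathcal F^Y_{t_i}$.

Write $h_k=h(\cdot,t_k)$, $\Delta Y_k=Y_{t_k}-Y_{t_{k-1}}$ and $S_k=(\Delta t_k)^{-1}\int_{t_{k-1}}^{t_k}\sigma_s\sigma_s^Tds$. Following Picard [6], we freeze the measurement function on each step and define

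$$g_k=\exp\Big(h_k^TS_k^{-1}\Delta Y_k-\tfrac12h_k^TS_k^{-1}h_k\,\Delta t_k\Big),\qquad
\pi_i^\delta(\phi)=\frac{E^X\big[\phi(X_{t_i})\prod_{k\le i}g_k(X_{t_k})\big]}{E^X\big[\prod_{k\le i}g_k(X_{t_k})\big]}. \tag{3.2}$$

Let $d(\mu,\nu)$ be the supremum of $|\mu(\phi)-\nu(\phi)|$ over all 1-Lipschitz $\phi$ with $|\phi|\le1$.

***Theorem 1:***

Assume (H1) and (H2). Let $2\le p<\infty$ and $1\le i\le M$.

a) For every Borel $\phi$ with $\phi(X_{t_i})\in L^2(P)$,

$$\|\pi_{t_i}(\phi)-\pi_i^\delta(\phi)\|_p\le C\varepsilon\,\|\phi(X_{t_i})\|_2. \tag{3.3}$$

b) The distributions satisfy $\|d(\pi_{t_i},\pi_i^\delta)\|_p\le C\varepsilon$.

c) Under (D), (3.3) holds with $\delta$ in place of $\varepsilon$.

d) If $h$ is only bounded and $\alpha$-Hölder in $(x,t)$, with $0<\alpha<1$, then (3.3) holds with $\varepsilon^\alpha$ in place of $\varepsilon$.

Any other time $t$ at which $Y_t$ is available is covered by adding it to the partition.

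## 4. The filtering methodology: a fully discrete form

*Prediction*

Let $\{s_l\}$ be a refinement of $\{t_k\}$ with mesh at most $\tau$. The Euler-Maruyama (EM) scheme is

$$\bar X_{s_{l+1}}=\bar X_{s_l}+\int_{s_l}^{s_{l+1}}b(\bar X_{s_l},s)\,ds+\int_{s_l}^{s_{l+1}}f(\bar X_{s_l},s)\,dB_s,\qquad \bar X_0=X_0. \tag{4.1}$$

Its increments are conditionally Gaussian, and it is the usual scheme when $b,f$ do not depend on time. The intermediate steps use no measurements.

*Update*

At time $t_i$, each weight is multiplied by $g_i$. The ensemble is resampled at $r$ instants chosen in advance.

*Pseudo-code 1*

1. Choose $N$ and a set $\mathcal R\subset\{1,\dots,M-1\}$ with $r\ge0$ elements.
2. Draw $x^{(1)},\dots,x^{(N)}$ independently from the law of $X_0$ and set all $w^{(j)}=1$. Perform steps 3-5 for $i=1,\dots,M$.
3. (Prediction) Move each particle from $t_{i-1}$ to $t_i$ by Eqn. (4.1), using independent noises.
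4. (Update) Replace $w^{(j)}$ by $w^{(j)}g_i(x^{(j)})$. Report $\pi_i^N(\phi)=\sum_jw^{(j)}\phi(x^{(j)})/\sum_jw^{(j)}$.
5. If $i\in\mathcal R$, replace the particles by $N$ independent draws from $\pi_i^N$ and reset the weights to 1.

***Theorem 2:***

Assume (H1) and (H2). Let $\phi$ be bounded, and suppose that for some $a\ge0$

$$|\phi(x)-\phi(y)|\le M_3(1+|x|^a+|y|^a)|x-y|,\qquad E|X_0|^{2a}<\infty. \tag{4.2}$$

Then, with $C$ independent of $\delta,\tau,r$ and $N$,

$$\max_{i\le M}\|\pi_{t_i}(\phi)-\pi_i^N(\phi)\|_2\le C\Big(\delta\sqrt{\log(1/\delta)}+\sqrt\tau+\sqrt{\frac{r+1}{N}}\Big). \tag{4.3}$$

If $f$ does not depend on $x$ and one EM step is taken per measurement, the term $\sqrt\tau$ may be deleted. In both cases, the logarithmic factor may be deleted under (D).

For Lipschitz $\phi$, condition (4.2) holds with $a=0$. For fixed $r$, the error is of order $\varepsilon+N^{-1/2}$. This takes one EM step per measurement for additive noise, and steps of size $\tau=\delta^2$ in general.

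An accuracy $e$ therefore requires $O(e^{-1}\sqrt{\log(1/e)})$ measurements and updates, where a bound of order $\delta^{1/2}$ would call for $e^{-2}$. For additive noise, the corresponding bound on the total work drops from $e^{-4}$ to $e^{-3}\sqrt{\log(1/e)}$.

## 5. Optimality of the rate

By an *estimator* we mean any measurable function of $Y_{t_1},\dots,Y_{t_M}$ and of independent auxiliary randomness. It may use full knowledge of the model. This includes weighted, additive and iterative filters of every ensemble size. Lower bounds of this kind for SDEs go back to Clark and Cameron [16].

***Theorem 3:***

Let $T=1$, $n=2$, $m=q=1$ and $\sigma=1$. There are $c>0$ and a smooth $\phi$, bounded together with its derivatives, with the following property. For every partition of $[0,1]$ into $M\ge3$ intervals, there are models with additive noise for which every estimator $\hat\pi$ satisfies, respectively:

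a) $\|\pi_1(\phi)-\hat\pi\|_2\ge c\sqrt{\log M}/M$, with (H1) and (H2) in force;

b) $\|\pi_1(\phi)-\hat\pi\|_2\ge c/M$, with (D) also in force;

c) $\|\pi_1(\phi)-\hat\pi\|_2\ge cM^{-\alpha}$, with $h$ as in Theorem 1(d).

The bounds in the assumptions are absolute constants for these models. For uniform partitions, a single time-homogeneous model gives (a) for all $M$.

Hence the rates in Theorem 1(a)-(c) are optimal, and so is the exponent in (d).

## 6. Illustrations

### 6.1 Example 1: A static parameter that the EnKS does not identify

Take $n=q=1$, $b=f=0$ and $\sigma=T=1$. Let $X_0$ be uniform on $\{-2,-1,3\}$. Let $h$ be smooth with compact support, with values $1,-2,0$ at these points. Then $EX_0=E[X_0h(X_0)]=0$. Choose a strictly increasing $\phi\in C_b^2$ with $\phi(x)=x$ on $[-4,4]$.

In the gain of [1, Eqn. (4.6)], the matrices of ensemble means have identical columns, and the deviations from the mean sum to zero. The gain therefore reduces to

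$$\tilde G_i=\frac{t_i\,C_{xh}}{\alpha_0C_{hh}+1-\alpha_0}.$$

Here $C_{xh},C_{hh}$ are sample covariances of the predicted ensemble, and $\alpha_0\in(0,1)$ is the tuning parameter of [1].

Fix the partition and let $N\to\infty$. All particles are moved by the same map, so they form three groups whose proportions tend to $1/3$. By induction on $i$, almost surely $\tilde G_i\to0$ and the three positions tend to their initial values. The EnKS estimate of $\phi$ thus tends to 0. However,

$$\pi_1(\phi)=\frac{3-2e^{Y_1-1/2}-e^{-2Y_1-2}}{1+e^{Y_1-1/2}+e^{-2Y_1-2}}\ne0\quad\text{a.s.}$$

The error tends to $\|\pi_1(\phi)\|_2>0$ for every partition, which contradicts [1, Theorem 1] for small steps. The gap in that proof is at its Eqn. (A8), where the conditional expectation is taken to satisfy the gain recursion.

### 6.2 Example 2: Intermediate steps for multiplicative noise

Let $h=0$, $T=1$, $X_0=(1,0)$ and $dX=-\frac12X\,dt+JX\,dB$, where $J$ is the rotation by a right angle. Then $|X_t|=1$, so $\pi_1(\phi)=0$ for $\phi(x)=\min\{1,\,\big||x|-1\big|\}$. The EM scheme with uniform step $\tau$ gives

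$$|\bar X_1|^2=\prod_l\big((1-\tau/2)^2+(\Delta B_l)^2\big).$$

By the central limit theorem, $\tau^{-1/2}\log|\bar X_1|^2$ converges in law to $\mathcal N(0,2)$. Hence $E\phi(\bar X_1)\ge c\sqrt\tau$ for small $\tau$. The term $\sqrt\tau$ in (4.3) is therefore needed in general.

## 7. Conclusions

Under Lipschitz assumptions alone, $M$ samples of the measurement determine the nonlinear filter to a worst-case accuracy of exact order $\sqrt{\log M}/M$. Equally spaced samples and the simplest frozen likelihood attain this order, and an MC implementation adds the usual term $N^{-1/2}$.

Our constants can grow exponentially with the horizon and the signal-to-noise ratio, so the results do not address weight collapse in high dimensions. For Hölder measurements, the upper and lower bounds still differ by a factor $(\log M)^{\alpha/2}$.

## References

1. Sarkar, S. and Roy, D. (2014) An ensemble Kushner-Stratonovich (EnKS) nonlinear filter: additive particle updates in non-iterative and iterative forms, arXiv preprint.
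2. Bain, A. and Crisan, D. (2009) *Fundamentals of Stochastic Filtering*, Springer.
3. Del Moral, P. (2004) *Feynman-Kac Formulae*, Springer.
4. Le Gland, F., Monbet, V. and Tran, V.-D. (2011) Large sample asymptotics for the ensemble Kalman filter, in *The Oxford Handbook of Nonlinear Filtering*, Oxford University Press.
5. Jorgensen, F. J. N., Baptista, R., Hoffmann, F. and Marzouk, Y. (2026) Quantitative Wasserstein propagation of chaos for transport ensemble filters, arXiv:2606.25346.
6. Picard, J. (1984) Approximation of nonlinear filtering problems and order of convergence, *Lecture Notes in Control and Information Sciences* 61, 219-236.
7. Tanaka, H. (2013) A new proof for the convergence of Picard's filter using partial Malliavin calculus, arXiv:1311.6090.
8. Crisan, D. and Ortiz-Latorre, S. (2017) A high order time discretization of the solution of the non-linear filtering problem, arXiv:1711.08012.
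9. Crisan, D., Kurtz, T. G. and Ortiz-Latorre, S. (2021) Particle representation for the solution of the filtering problem. Application to the error expansion of filtering discretizations, arXiv:2104.04773.
10. Kohatsu-Higa, A., Makhlouf, A. and Ngo, H.-L. (2014) Approximations of non-smooth integral type functionals of one dimensional diffusion processes, *Stochastic Process. Appl.* 124, 1881-1909.
11. Ganychenko, I. (2015) Fast $L_2$-approximation of integral-type functionals of Markov processes, *Mod. Stoch. Theory Appl.* 2, 165-171.
12. Altmeyer, R. (2017) Estimating occupation time functionals, arXiv:1706.03418.
13. Lyons, T. J. and Zheng, W. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157-158, 249-271.
14. Föllmer, H., Protter, P. and Shiryaev, A. N. (1995) Quadratic covariation and an extension of Itô's formula, *Bernoulli* 1, 149-169.
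15. Ocone, D. (1983) Multiple integral expansions for nonlinear filtering, *Stochastics* 10, 1-30.
16. Clark, J. M. C. and Cameron, R. J. (1980) The maximum rate of convergence of discrete approximations for stochastic differential equations, *Lecture Notes in Control and Information Sciences* 25, 162-171.
17. Stroock, D. W. and Varadhan, S. R. S. (1979) *Multidimensional Diffusion Processes*, Springer.
18. Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd ed., Springer.

## Appendix I

Define $\bar\pi_i$ by Eqn. (3.2) with $\bar X$ in place of $X$. The error has three parts:

$$\pi_{t_i}-\pi_i^N=\underbrace{(\pi_{t_i}-\pi_i^\delta)}_{\text{sampling}}+\underbrace{(\pi_i^\delta-\bar\pi_i)}_{\text{prediction}}+\underbrace{(\bar\pi_i-\pi_i^N)}_{\text{ensemble}}. \tag{A1}$$

We begin with a quadrature estimate that is used for the first two parts.

For $s$ in the cell $(t_{k-1},t_k]$, let $\kappa(s)$ be either always $t_{k-1}$ or always $t_k$. Call a Borel function $G:\mathbb R^n\times[0,T]\to\mathbb R$ *admissible* if

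$$|G(x,s)-G(y,s)|\le\ell(s)|x-y|\quad\text{with}\quad\int_0^T\ell(s)^2ds\le1.$$

Set

$$I(G)=\int_0^T\big[G(X_s,s)-G(X_{\kappa(s)},s)\big]ds,\qquad X^*=1+\sup_{s\le T}|X_s|.$$

*Lemma 1:*

Assume (H1), and let $X_0$ have a density bounded by $\varrho$. There are constants $C_1,C$, depending only on $n,m,T,M_1,M_2$, such that for all admissible $G$, $R\ge1$ and $\lambda\ge0$,

$$P\big(|I(G)|>C_1R\delta(1+\lambda),\ X^*<R\big)\le C(1+\varrho)R^ne^{-\lambda^2}. \tag{A2}$$

*Proof:*

*Step 1: reductions.* Subtracting $G(0,s)$ does not change $I(G)$. Mollifying $G$ in $x$ at scale $\delta$ preserves $\ell$ and changes $I(G)$ by at most $2\delta\sqrt T$. We may thus assume that $G$ is integrable in $s$ and smooth in $x$, with $|\nabla^3G|\le C\delta^{-2}\ell$.

The event in (A2) says that $(I(G),X^*)$ lies in an open set. The bound therefore passes to limits in law.

Extend $b,f$ by zero outside $[0,T]$ and mollify them in time. This preserves (H1). For almost every $s$, the mollified coefficients converge at all rational $x$, and hence at all $x$. By dominated convergence and Gronwall's lemma, the solutions converge uniformly in mean square. So we may assume that $b,f$ are continuous.

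Let $\eta=T/L\le\delta$, with $L$ a large integer. Let $\xi_0,\dots,\xi_{L-1}$ be independent, uniform on $\{-\sqrt\eta,\sqrt\eta\}^m$, and independent of $X_0$. With $b_j=b(\cdot,j\eta)$ and $f_j=f(\cdot,j\eta)$, define

$$Z_0=X_0,\qquad Z_{j+1}=\Phi_j(Z_j),\qquad \Phi_j(z)=z+b_j(z)\eta+f_j(z)\xi_j.$$

For continuous coefficients and a well-posed martingale problem, such chains converge in law to the diffusion as $\eta\to0$ [17, Section 11.2, with time as an extra coordinate]. Both $I(G)$ and the supremum are continuous under uniform convergence of paths. It suffices to prove (A2) for the path $s\mapsto Z_{\lfloor s/\eta\rfloor}$ and all small $\eta$. Denote its functional by $I^\eta$.

*Step 2: forward and backward sums.* Write each difference in $I^\eta$ as a sum over the jumps between $s$ and $\kappa(s)$. This gives

$$I^\eta=\pm\sum_{j=0}^{L-1}\big[\gamma_j(Z_{j+1})-\gamma_j(Z_j)\big],\qquad \gamma_j(z)=\int_{D_j}G(z,s)\,ds,$$

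where $D_j=\{s:\ s\wedge\kappa(s)<(j+1)\eta\le s\vee\kappa(s)\}$.

The set $D_j$ lies in the cell containing $(j+1)\eta$. Let $c_j$ be the integral of $\ell$ over that cell. Then $|\nabla\gamma_j|\le c_j$ and $|\nabla^3\gamma_j|\le C\delta^{-2}c_j$. By the Cauchy-Schwarz inequality,

$$\eta\sum_jc_j^2\le\sum_k(\Delta t_k+\eta)\,\Delta t_k\int_{t_{k-1}}^{t_k}\ell^2ds\le2\delta^2,\qquad \eta\sum_jc_j\le\sqrt{2T}\,\delta. \tag{A3}$$

On the event $\Omega_R=\{1+\max_j|Z_j|<R\}$ we have $|Z_{j+1}-Z_j|\le CR\sqrt\eta$. The trapezoidal rule gives there

$$\gamma_j(Z_{j+1})-\gamma_j(Z_j)=\tfrac12\big[\nabla\gamma_j(Z_j)+\nabla\gamma_j(Z_{j+1})\big]\cdot(Z_{j+1}-Z_j)+O(c_j\delta^{-2}R^3\eta^{3/2}).$$

The remainder is $O(c_jR\eta)$ once $\sqrt\eta\le\delta^2/R^2$. By (H1), on $\Omega_R$ the increment has the two representations

$$Z_{j+1}-Z_j=f_j(Z_j)\xi_j+O(R\eta)=f_j(Z_{j+1})\xi_j+O(R\eta).$$

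Put $w_j(z)=f_j(z)^T\nabla\gamma_j(z)\,1_{\{1+|z|<R\}}$. Summing and using (A3), we obtain on $\Omega_R$

$$|I^\eta|\le\tfrac12|U|+\tfrac12|V|+CR\delta,\qquad U=\sum_jw_j(Z_j)\cdot\xi_j,\quad V=\sum_jw_j(Z_{j+1})\cdot\xi_j. \tag{A4}$$

The $j$th term of either sum is bounded by $M_2Rc_j\sqrt{m\eta}$. The squares of these bounds add up to at most $2mM_2^2R^2\delta^2$. Let $A=\sqrt{8m}\,M_2R\delta\lambda$. Since $U$ is a sum of martingale differences, the Azuma-Hoeffding inequality yields

$$P(|U|>A)\le2e^{-2\lambda^2}. \tag{A5}$$

*Step 3: time reversal.* For small $\eta$, the map $\Phi_j-\mathrm{id}$ has Lipschitz constant at most $1/2$. Each $\Phi_j$ is then a bi-Lipschitz bijection of $\mathbb R^n$, and each $Z_j$ has a density. By Rademacher's theorem, the Jacobian of $Z_0\mapsto Z_L$ exists almost surely and equals

$$\mathcal J=\prod_j\det(\mathrm{Id}+Q_j)>0,\qquad Q_j=\eta\nabla b_j(Z_j)+\sum_{l=1}^m\xi_j^l\,\nabla f_j^l(Z_j),$$

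where $f_j^l$ is the $l$th column of $f_j$.

We have $\det(\mathrm{Id}+Q_j)^{-1}=1-\operatorname{tr}Q_j+O(\eta)$. Given the past, $\operatorname{tr}Q_j$ has mean $O(\eta)$. Hence

$$E\mathcal J^{-1}\le(1+C\eta)^L\le e^{CT}.$$

For each noise sequence, change variables from $Z_0$ to $y=Z_L$. With $y$ fixed,

$$Z_{j+1}=\Phi_{j+1}^{-1}\circ\dots\circ\Phi_{L-1}^{-1}(y)$$

depends only on $\xi_{j+1},\dots,\xi_{L-1}$. So, under the product law $P_\xi$ of the noise, $V=V(y,\xi)$ is a sum of martingale differences when read in decreasing order of $j$. It therefore obeys the bound (A5). The change of variables formula gives

$$E\big[\mathcal J\,1_{\{|V|>A,\ |Z_L|<R\}}\big]\le\varrho\int_{|y|<R}P_\xi\big(|V(y,\xi)|>A\big)\,dy\le C\varrho R^ne^{-2\lambda^2}.$$

By the Cauchy-Schwarz inequality and the bound on $E\mathcal J^{-1}$,

$$P(\{|V|>A\}\cap\Omega_R)\le C(\varrho R^n)^{1/2}e^{-\lambda^2}.$$

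Together with (A4) and (A5), this proves (A2). □

*Lemma 2:*

Assume (H1). For every admissible $G$ we have $\|I(G)\|_2\le C\varepsilon$, and $\|I(G)\|_2\le C\delta$ under (D).

Moreover, let $X_0=x$ be deterministic. On an extension of the probability space there is a variable $\Gamma\ge1$, the same for all $G$, with $\|\Gamma\|_4\le C(1+|x|)$ and

$$E[I(G)^2\mid A]\le C\delta^2\,E[\Gamma^4\mid A]^{1/2}\log\frac1{\delta P(A)} \tag{A6}$$

for every event $A$ with $P(A)>0$. Here $C$ does not depend on $x$.

*Proof:*

Suppose first that $X_0$ has a density bounded by $\varrho$. Put

$$\Theta=\frac{|I(G)|}{2C_1\delta X^*},\qquad \zeta=(X^*)^{-n-1}e^{\Theta^2/4}.$$

On $\{R/2\le X^*<R\}$, the inequality $\Theta>1+\lambda$ implies the event in (A2). Since $\Theta^2/4\le\frac12+\frac12(\Theta-1)_+^2$, integrating the tail gives

$$E\big[e^{\Theta^2/4};\ R/2\le X^*<R\big]\le C(1+\varrho)R^n.$$

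Summing over $R=2,4,8,\dots$ with the weights $(R/2)^{-n-1}$ shows that $E\zeta\le C(1+\varrho)$. Also $\Theta^2=4\log\zeta+4(n+1)\log X^*$, so

$$I(G)^2\le C\delta^2(X^*)^2\log(eX^*)\,\log(e+\zeta). \tag{A7}$$

By Markov's inequality, given $A$, the variable $\log(e+\zeta)$ exceeds $\log(e+E\zeta/P(A))+u$ with probability at most $e^{-u}$. Hence

$$E[\log^p(e+\zeta)\mid A]^{1/p}\le C_p\log\Big(e+\frac{C(1+\varrho)}{P(A)}\Big). \tag{A8}$$

Under (D) we have $X^*\in L^3$. Then (A7), (A8) and Hölder's inequality with exponents $5/4$ and $5$ give $\|I(G)\|_2\le C\delta$.

Next let $X_0=x$ with $|x|\le1$. Let $X'$ solve Eqn. (2.1) with the same $B$, started from an independent uniform point of $x+[0,\delta]^n$. Its initial density is bounded by $\delta^{-n}$. Replacing $X$ by $X'$ changes $I(G)$ by at most $2\sqrt T\sup_s|X_s-X_s'|$. Set

$$\Gamma=X'^*\sqrt{\log(eX'^*)}+\delta^{-1}\sup_s|X_s-X'_s|.$$

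The standard moment and stability bounds for Lipschitz SDEs give $\|\Gamma\|_4\le C$. Apply (A7) and (A8) to $X'$, and then the conditional Cauchy-Schwarz inequality. Since $\delta P(A)\le1/2$, this proves (A6).

For general $x$, put $\beta=1+|x|$. The process $X/\beta$ has coefficients $b(\beta\,\cdot,t)/\beta$ and $f(\beta\,\cdot,t)/\beta$, which satisfy (H1) with the same $M_1,M_2$. The function $G(\beta\,\cdot,s)/\beta$ is admissible. So (A6) follows on multiplying $\Gamma$ by $\beta$.

Finally, take $A=\Omega$ in (A6) and integrate over the law of $X_0$ to get $\|I(G)\|_2\le C\varepsilon$. □

For a random element $D$ of $\mathbb H$, define the weak norm

$$[D]=\sup_{v\in\mathbb H,\ \|v\|\le1}\big(E\langle v,D\rangle^2\big)^{1/2}\le\big(E\|D\|^2\big)^{1/2}.$$

The next lemma shows that the filter is stable in this norm. We write $\|\cdot\|_p^\sim$ for the norm of $L^p(\tilde P)$.

*Lemma 3:*

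Let the system variables have any probability law, and let $\|K\|,\|K'\|\le R$ almost surely. For $2\le p<\infty$, with $C$ depending only on $p$ and $R$,

$$\|\rho_K(F)-\rho_{K'}(F)\|_p^\sim\le C\,[K-K']\,\|F\|_2, \tag{A9}$$

$$\|\rho_K(F)\|_p^\sim\le C\|F\|_1,\qquad \|1/\rho_K(1)\|_p^\sim\le C. \tag{A10}$$

*Proof:*

For every real $p$ we have $\tilde E\,\mathcal E(u)^p=e^{p(p-1)\|u\|^2/2}$. Minkowski's and Jensen's inequalities then give (A10).

Let $\mathrm I_k$ be the multiple Wiener integral with respect to $\bar Y$. We use the chaos expansion and hypercontractivity [18, Chapter 1]:

$$\mathcal E(u)=\sum_{k\ge0}\frac{\mathrm I_k(u^{\otimes k})}{k!},\qquad \|\mathrm I_k(S)\|_p^\sim\le(p-1)^{k/2}\sqrt{k!}\,\|S\|_{\mathbb H^{\otimes k}}.$$

Put $D=K-K'$. For a real random variable $\Xi$, duality gives $\|E[D\,\Xi]\|\le[D]\,\|\Xi\|_2$. For a Hilbert-space-valued $\Xi$, summing the square of this bound over its coordinates gives

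$$\|E[D\otimes\Xi]\|\le[D]\,(E\|\Xi\|^2)^{1/2}.$$

Apply this, after permuting factors, to each term of

$$F\,(K^{\otimes k}-K'^{\otimes k})=\sum_{j=1}^kF\,K^{\otimes(j-1)}\otimes D\otimes K'^{\otimes(k-j)}.$$

The expectation of the left side thus has norm at most $kR^{k-1}[D]\,\|F\|_2$. This proves (A9) with

$$C=\sum_{k\ge1}\frac{k(p-1)^{k/2}R^{k-1}}{\sqrt{k!}}<\infty.\qquad\square$$

To pass to normalized estimates, we use the identity

$$\frac{\rho_K(F)}{\rho_K(1)}-\frac{\rho_{K'}(F')}{\rho_{K'}(1)}=\frac{\rho_K(F)-\rho_{K'}(F')}{\rho_K(1)}+\frac{\rho_{K'}(F')\,\{\rho_{K'}(1)-\rho_K(1)\}}{\rho_K(1)\,\rho_{K'}(1)}.$$

The density $dP/d\tilde P=\rho_H(1)$ has moments of all orders. Lemma 3 and Hölder's inequality therefore give

$$\Big\|\frac{\rho_K(F)}{\rho_K(1)}-\frac{\rho_{K'}(F')}{\rho_{K'}(1)}\Big\|_p\le C\Big\{[K-K']\big(\|F\|_2+\|F'\|_2\big)+\|F-F'\|_1\Big\}. \tag{A11}$$

*Proof of Theorem 1:*

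For $s\in(t_{k-1},t_k]$, set $\kappa(s)=t_k$ and $K_s=\sigma_s^TS_k^{-1}h_k(X_{t_k})$. Then $\mathcal E(K)=\prod_{k\le i}g_k(X_{t_k})$, and both $H$ and $K$ are bounded. By (H2), $\sigma_s^TS_k^{-1}=\sigma_s^{-1}+O(\delta)$. Hence

$$H_s-K_s=\sigma_s^{-1}\big[h(X_s,s)-h(X_{\kappa(s)},s)\big]+O(\delta), \tag{A12}$$

with a deterministic bound on the remainder.

For $\|v\|\le1$, the function $G(x,s)=1_{\{s\le t_i\}}\,v_s\cdot\sigma_s^{-1}h(x,s)$ is admissible after division by a fixed constant. Lemma 2 gives $[H-K]\le C\varepsilon$, and $[H-K]\le C\delta$ under (D). Parts (a) and (c) follow from (A11).

In case (d), the remainder in (A12) is $O(\delta^\alpha)$. Mollifying $h$ in $x$ at scale $\varepsilon$ changes it by $O(\varepsilon^\alpha)$ and gives it a Lipschitz constant $O(\varepsilon^{\alpha-1})$. Thus $[H-K]\le C\varepsilon^\alpha$, and (A11) applies again.

For (b), divide $\mathbb R^n$ into the cubes $\delta(z+[0,1)^n)$, $z\in\mathbb Z^n$. Let $A_z$ be the event that $X_{t_i}$ lies in cube $z$. Replacing a test function by a constant on each cube shows that

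$$d(\pi_{t_i},\pi_i^\delta)\le2\sqrt n\,\delta+\frac{2}{\rho_H(1)}\sum_z\big|\rho_H(1_{A_z})-\rho_K(1_{A_z})\big|. \tag{A13}$$

Condition on $X_0=x$, writing $P_x$, $E_x$ and $\rho^x$ accordingly, and put $p_z=P_x(A_z)$. For $p_z>0$, apply (A9) under the law $P_x(\cdot\mid A_z)$. Bound the weak norm by (A6) and (A12). This gives

$$\begin{aligned}\sum_z\|\rho^x_H(1_{A_z})-\rho^x_K(1_{A_z})\|_p^\sim&\le C\delta\sum_zp_z\,E_x[\Gamma^4\mid A_z]^{1/4}\Big(\log\frac1{\delta p_z}\Big)^{1/2}\\&\le C\delta(1+|x|)\Big(\log\frac1\delta+\sum_zp_z\log\frac1{p_z}\Big)^{1/2}.\end{aligned}$$

The relative entropy of $(p_z)$ with respect to the distribution proportional to $(1+|z|)^{-n-1}$ is nonnegative. Therefore

$$\sum_zp_z\log\frac1{p_z}\le C+(n+1)E_x\log\Big(1+\sqrt n+\frac{|X_{t_i}|}\delta\Big)\le C\log\frac{2+|x|}\delta.$$

Integrate over $x$, using Minkowski's inequality and $E|X_0|^2<\infty$. The sum in (A13) then has $L^p(\tilde P)$ norm at most $C\varepsilon$ for every $p$. Hölder's inequality and (A10) complete the proof. □

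*Proof of Theorem 2:*

Theorem 1 bounds the first term of (A1).

*Prediction error.* Let $\underline s$ be the left endpoint of the EM step containing $s$, and set

$$\mathcal D_l=\int_0^{s_l}[b(X_s,s)-b(X_{\underline s},s)]\,ds+\int_0^{s_l}[f(X_s,s)-f(X_{\underline s},s)]\,dB_s.$$

Subtract Eqn. (4.1) from Eqn. (2.1). Ito's isometry and (H1) give

$$\|X_{s_l}-\bar X_{s_l}\|_2^2\le C\|\mathcal D_l\|_2^2+C\int_0^{s_l}\|X_{\underline s}-\bar X_{\underline s}\|_2^2\,ds.$$

By Gronwall's lemma, $e_*:=\max_l\|X_{s_l}-\bar X_{s_l}\|_2\le C\max_l\|\mathcal D_l\|_2$. In general $\|X_s-X_{\underline s}\|_2\le C\sqrt\tau$, so $e_*\le C\sqrt\tau$.

Suppose now that $f$ does not depend on $x$ and that the two grids coincide. The second integral in $\mathcal D_l$ vanishes. Each component of the first is a fixed multiple of $I(G)$ for an admissible $G$. Lemma 2 gives $e_*\le C\varepsilon$, and $e_*\le C\delta$ under (D).

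Let $\bar K$ be $K$ with $\bar X$ in place of $X$. Then $[K-\bar K]\le Ce_*$. By (4.2), the Cauchy-Schwarz inequality and the moment bounds for $X$ and $\bar X$, we also have $\|\phi(X_{t_i})-\phi(\bar X_{t_i})\|_1\le Ce_*$. So (A11) gives

$$\|\pi_i^\delta(\phi)-\bar\pi_i(\phi)\|_2\le Ce_*.$$

*Ensemble error.* We use the usual martingale decomposition [3] and check that its constant does not depend on $\delta$. The resampling instants before $t_i$ divide $(0,t_i]$ into blocks $l=0,\dots,r'$, with $r'\le r$.

Let $x_l^{(j)},w_l^{(j)}$ be the positions and weights at the end of block $l$, before resampling. Let $\Pi_l$ be the product of the mean weights of the earlier blocks. For the EM chain started at $x$ at the end of block $l$, let $u_l(x)$ be the expectation, with $Y$ fixed, of $\phi(\bar X_{t_i})$ times the remaining factors $g_k(\bar X_{t_k})$. Define

$$\mathcal M_l(\phi)=\frac{\Pi_l}{N}\sum_{j=1}^Nw_l^{(j)}u_l(x_l^{(j)}),\qquad \mathcal M_{-1}(\phi)=\rho_{\bar K}(\phi(\bar X_{t_i})).$$

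Given $Y$ and the earlier blocks, the $N$ summands are independent and identically distributed, and $\mathcal M_l$ has mean $\mathcal M_{l-1}$. Hence

$$\|\mathcal M_l-\mathcal M_{l-1}\|_4^\sim\le CN^{-1/2}\,\|\Pi_l\,w_l^{(1)}u_l(x_l^{(1)})\|_4^\sim.$$

Under $\tilde P$, the increments of $Y$ in a block are independent of the earlier blocks and of the particle paths in that block. Given these, a weight accumulated over a duration $t$ has fourth moment at most $e^{Ct}$. By Jensen's inequality, the same holds for a mean weight, and for $u_l(x)$ up to the factor $\sup|\phi|^4$.

Integrating out the increments of $Y$ from the last block to the first therefore bounds the norm on the right by $e^{CT}\sup|\phi|$. Burkholder's inequality now gives

$$\|\mathcal M_{r'}(\phi)-\mathcal M_{-1}(\phi)\|_4^\sim\le C\sqrt{(r+1)/N}\,\sup|\phi|.$$

Since $\pi_i^N(\phi)=\mathcal M_{r'}(\phi)/\mathcal M_{r'}(1)$,

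$$|\pi_i^N(\phi)-\bar\pi_i(\phi)|\le\frac{|\mathcal M_{r'}(\phi)-\mathcal M_{-1}(\phi)|+\sup|\phi|\,|\mathcal M_{r'}(1)-\mathcal M_{-1}(1)|}{\rho_{\bar K}(1)}.$$

By (A10), $\rho_H(1)/\rho_{\bar K}(1)^2$ is bounded in $L^2(\tilde P)$. The Cauchy-Schwarz inequality thus gives $\|\pi_i^N(\phi)-\bar\pi_i(\phi)\|_2\le C\sqrt{(r+1)/N}$. Adding the three parts of (A1) proves the theorem. □

*Proof of Theorem 3:*

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The state is $X_t=(Z_t,\vartheta)$, where the static parameter $\vartheta$ is uniform on $[-1,0]\cup[1,2]$ and independent of $Z$. Take

$$\phi(z,\vartheta)=\chi(\vartheta),\qquad h(z,\vartheta)=\chi(\vartheta)h_0(z),\qquad |h_0|\le1.$$

The process $Z$ and the function $h_0$ are chosen below. With $\Lambda=E^X\mathcal E(h_0(Z_\cdot))$, Eqn. (3.1) gives

$$\pi_1(\phi)=\frac{\Lambda}{1+\Lambda},\qquad \frac{dP}{d\tilde P}\Big|_{\mathcal F_1^Y}=\frac{1+\Lambda}2\ge\frac12.$$

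Let $\mu(s)=Eh_0(Z_s)$, and let $\mu^\perp$ be $\mu$ minus its average on each cell. We claim that every estimator satisfies

$$\|\pi_1(\phi)-\hat\pi\|_2\ge c\,\|\mu^\perp\|_{L^2[0,1]}. \tag{A14}$$

Assume $\mu^\perp\neq0$, and put $v=\mu^\perp/\|\mu^\perp\|$ and $\nu=\int_0^1v\,dY$. The reflection

$$Y'_t=Y_t-2\nu\int_0^tv_s\,ds$$

preserves Wiener measure and changes the sign of $\nu$. It leaves every $Y_{t_k}$, and hence $\hat\pi$, unchanged. Let $\Lambda'$ and $\pi_1'(\phi)$ be computed from $Y'$.

Since $\tilde E[\mathcal E(u)\nu]=\langle u,v\rangle$, we have $\tilde E[\Lambda\nu]=\|\mu^\perp\|=-\tilde E[\Lambda'\nu]$. Thus

$$2\|\mu^\perp\|=\tilde E\big[(1+\Lambda)(1+\Lambda')\,\nu\,\{\pi_1(\phi)-\pi_1'(\phi)\}\big]\le C\|\pi_1(\phi)-\pi_1'(\phi)\|_2^\sim\le2C\|\pi_1(\phi)-\hat\pi\|_2^\sim.$$

The constant $C$ is absolute by (A10). As $dP/d\tilde P\ge1/2$, (A14) follows.

We shall also use an elementary fact: if $\mu'\ge\beta\ge0$ on a cell of length $\Delta$, that cell contributes at least $\beta^2\Delta^3/12$ to $\|\mu^\perp\|^2$.

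a) Take $h_0(z)=\min(|z|,1)$ and $Z_t=\int_0^t1_{\{s\ge\theta\}}dB_s$, with $\theta\in[0,1]$. The heat equation gives

$$\mu'(\theta+u)=\frac{1-e^{-1/(2u)}}{\sqrt{2\pi u}}\ge\frac c{\sqrt u},\qquad 0<u\le1-\theta.$$

Consequently

$$\|\mu^\perp\|^2\ge c\sum_{k:\ t_{k-1}\ge\theta}\frac{(\Delta t_k)^3}{t_k-\theta}. \tag{A15}$$

For the uniform partition and $\theta=0$, the sum is $M^{-2}\sum_{k\le M}1/k\ge M^{-2}\log M$.

For a general partition, add the points $j/M$; this can only decrease $\|\mu^\perp\|$. There are now at most $2M$ cells, each of length at most $1/M$. The integral over $\theta\in[0,1]$ of the sum in (A15) is

$$\sum_k(\Delta t_k)^3\log\frac{t_k}{\Delta t_k}\ \ge\ \log\frac M2\sum_{k:\ t_k\ge1/2}(\Delta t_k)^3\ \ge\ \frac{\log(M/2)}{32M^2}.$$

The last step is Hölder's inequality, since the cells in that sum have total length at least $1/2$. Some $\theta$ therefore gives $\|\mu^\perp\|\ge c\sqrt{\log M}/M$.

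b) Keep $h_0$ and let $Z_t=Z_0+B_t$ with $Z_0\sim\mathcal N(0,1)$. Then (D) holds. The same derivative formula with $u=1+s$ gives $\mu'(s)\ge c$ on $[0,1]$. Hence $\|\mu^\perp\|^2\ge c\sum_k(\Delta t_k)^3\ge cM^{-2}$.

c) Take $Z_t=t$ and $h_0(z)=M^{-\alpha}\sin(4\pi Mz)$, whose $\alpha$-Hölder constant is at most $4\pi$. At least $M$ of the $2M$ periods of $\mu=h_0$ have no partition point in their interior. Each such period contributes at least $M^{-2\alpha}/(4M)$ to $\|\mu^\perp\|^2$. Hence $\|\mu^\perp\|\ge M^{-\alpha}/2$.

In each case, (A14) gives the assertion. □
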